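\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float}
\usepackage[colorlinks=true,citecolor=magenta]{hyperref}
\floatstyle{ruled}
\newfloat{model}{thp}{lop}
\floatname{model}{Model}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cs}{\mathit{cs}}
\newcommand{\sn}{\mathit{sn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Convex Hulls of the Polar Branch Equations in the\\
QC Relaxation of the Optimal Power Flow Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the convex hull of the active and reactive power flows on a branch, as functions of the voltage magnitudes and of the cosine and sine of the angle difference. For the quadratic convex (QC) relaxation of AC Optimal Power Flow, Sundar et al.\ obtained the hull of the trilinear part of a flow, with the cosine and sine varying independently in a box. We keep the squared voltage, keep the cosine and sine on their circular arc, and treat both flows jointly. The resulting hull is described exactly by sixteen linear matrix inequalities of order at most six. We then consider all nine QC variables of a branch, which also include the angle difference and the second squared voltage. Their hull has no exact semidefinite description. We give a formulation of total order $O(\log^5(1/\varepsilon))$ that makes no error in six of the variables and an error of at most $\varepsilon$ in the other three. Polygonal envelopes need on the order of $\varepsilon^{-1/2}$ vertices for this accuracy.
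\end{abstract}

\section*{Nomenclature}
\noindent\textbf{Sets and Parameters}\\
$\bm g+\bm i\bm b$ - admittance of the branch $ij$, where $\bm i^2=-1$\\
$\bm v^l_n,\bm v^u_n$ - voltage bounds at bus $n\in\{i,j\}$, with $\bm\Delta_n=\bm v^u_n-\bm v^l_n$\\
$\mathcal B$ - the rectangle $[\bm v^l_i,\bm v^u_i]\times[\bm v^l_j,\bm v^u_j]$\\
$\bm\theta^l,\bm\theta^u$ - bounds on the angle difference\\
$\bm\phi,\bm\delta$ - midpoint and half-length of $[\bm\theta^l,\bm\theta^u]$, with $\bm\gamma=\cos\bm\delta$\\
$\mathbb S^m$ - real symmetric matrices of order $m$

\medskip
\noindent\textbf{Continuous variables}\\
$v_i,v_j,\theta$ - voltage magnitudes and angle difference\\
$w_i,w_j$ - lifted variables for $v_i^2$ and $v_j^2$\\
$\cs,\sn$ - lifted variables for $\cos\theta$ and $\sin\theta$\\
$W=w^R+\bm iw^I$ - lifted variable for $v_iv_je^{\bm i\theta}$\\
$p_{ij},q_{ij}$ - active and reactive power entering the branch at bus $i$

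\medskip
\noindent\textbf{Notation} Network data are set in bold. We work on one branch and drop its index where possible. We write $\ip AB=\operatorname{tr}(AB)$, without conjugation. A matrix $F\in\mathbb S^2$ is \emph{copositive} if $t^TFt\geqslant0$ for all $t\geqslant0$. Throughout, $0<\bm v^l_n<\bm v^u_n$ and $0<\bm\delta\leqslant\pi/2$, so that $0\leqslant\bm\gamma<1$. This covers the usual QC assumption $[\bm\theta^l,\bm\theta^u]\subseteq[-\pi/2,\pi/2]$.

\section{Introduction}\label{sec:intro}
Global methods for the AC Optimal Power Flow (AC-OPF) problem rely on convex relaxations, both to bound the generation cost and to shrink the ranges of the variables. The QC relaxation \cite{Hijazi} is well suited to these tasks because it improves as the ranges shrink. It encloses each square, trigonometric function and product in the polar power flow equations in a separate envelope. These expressions share variables, so the separate envelopes lose information, and it is natural to ask how much of a branch can be convexified in one piece.

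Earlier answers are of four kinds. (i) Sundar et al.\ \cite[Theorems 1 and 2]{Sundar} linked the extreme-point formulations of $v_iv_j\cs$ and $v_iv_j\sn$, and proved that this gives the hull of any linear combination of the two terms over a box. Guo, Nagarajan and Bodur \cite{Guo} extended the result to switchable lines, and Del Pia and Khajavirad \cite{DelPia} give a general gluing theorem for multilinear sets. (ii) Narimani et al.\ replaced the box for $(\cs,\sn)$ by rotated boxes \cite{Narimani19} and then by a polygon around the circular arc \cite{Narimani23}. The squares remain outside these envelopes. (iii) Anstreicher and Burer \cite{AB} described the hull of all quadratic monomials over a rectangle, and Khajavirad \cite{Khajavirad} extended this to two squared variables together with further multilinear variables in a box. These results handle the squares but not the arc. (iv) The hull in the variables $(w_i,w_j,W)$ alone is known \cite{Chen,Coffrin}, but it does not relate $W$ to the polar variables.

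One can combine (ii) and (iii) by placing a copy of the Anstreicher--Burer set at each vertex of a polygon. With $m$ vertices the error is of order $m^{-2}$. The guarantee of Laurent and Slot \cite{Laurent} for the moment hierarchy on a box is likewise polynomial in the size of the relaxation. We know of no earlier exact description that contains a voltage magnitude, its square and the arc together. The contributions of this article are as follows.
\begin{enumerate}
\item We give an exact semidefinite description of the hull of $(v_i,v_j,w_i,\cs,\sn,W)$, and hence of the complete expressions for $p_{ij}$ and $q_{ij}$. A variant gives the hull of $(w_i,w_j,\cs,\sn,W)$, and hence of the flows at both ends.
\item For all nine variables of a branch, where no exact semidefinite description exists, we give one whose size is polylogarithmic in the inverse of the error.
\end{enumerate}

\section{Convex Hull Formulations for a Branch}
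We first recall the branch equations and their current relaxation. We then state two formulations, list their properties, and prove them.

\subsection{The Branch Equations}
The flows entering the branch at bus $i$ are
\begin{subequations}\label{eq:pq}
\begin{align}
p_{ij}&=\bm gv_i^2-\bm gv_iv_j\cos\theta-\bm bv_iv_j\sin\theta,\\
q_{ij}&=-\bm bv_i^2+\bm bv_iv_j\cos\theta-\bm gv_iv_j\sin\theta .
\end{align}
\end{subequations}
They are linear in $(w_i,w^R,w^I)$, and the flows at bus $j$ are linear in $(w_j,w^R,w^I)$. Line charging and fixed transformers change only the coefficients. In the lifted variables, the cost, power balance, generator limits and thermal limits of AC-OPF are convex. The non-convexity lies in the requirement that, on each branch,
\begin{equation}\label{eq:X}
\begin{gathered}
w_i=v_i^2,\qquad w_j=v_j^2,\qquad \cs+\bm i\,\sn=e^{\bm i\theta},\qquad W=v_iv_je^{\bm i\theta},\\
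(v_i,v_j)\in\mathcal B,\qquad \bm\theta^l\leqslant\theta\leqslant\bm\theta^u .
\end{gathered}
\end{equation}
Let $\mathcal X\subset\mathbb R^9$ be the set of points $(v_i,v_j,w_i,w_j,\theta,\cs,\sn,w^R,w^I)$ that satisfy Eq.~\eqref{eq:X}, and let $\mathcal H=\operatorname{conv}\mathcal X$. The \emph{hull} of a subset of the nine variables is the projection of $\mathcal H$ onto them.

\subsection{The Linked Extreme-Point Relaxation}
The relaxation QC-TLM of \cite{Sundar} confines $(\cs,\sn)$ to the bounding box of the arc $\{e^{\bm i\theta}:\bm\theta^l\leqslant\theta\leqslant\bm\theta^u\}$. It writes each of $v_iv_j\cs$ and $v_iv_j\sn$ as a convex combination of eight vertex values, and requires both combinations to assign the same value to $v_iv_j$. This gives the hull, over the box, of the last two terms in either line of Eq.~\eqref{eq:pq}. The relaxation is completed by separate envelopes for the squares, the sine and the cosine, and by valid convex constraints on $(w_i,w_j,W)$.

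\subsection{An Exact Formulation for the Flows}
Define
\[
\bm G=\begin{pmatrix}1&\bm\gamma\\ \bm\gamma&1\end{pmatrix},\qquad
\bm E=\begin{pmatrix}e^{\bm i\bm\theta^l}&e^{\bm i\bm\phi}\\ e^{\bm i\bm\phi}&e^{\bm i\bm\theta^u}\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
and let $\mathcal T=\{t\in\mathbb R^2:t\geqslant0,\ t^T\bm Gt=1\}$. The equation $e^{\bm i\theta/2}=t_1e^{\bm i\bm\theta^l/2}+t_2e^{\bm i\bm\theta^u/2}$ defines a bijection between $[\bm\theta^l,\bm\theta^u]$ and $\mathcal T$. Squaring it gives
\begin{equation}\label{eq:arc}
e^{\bm i\theta}=\ip{\bm E}{tt^T}.
\end{equation}
If one voltage is fixed and the other is rescaled to $x\in[0,1]$, all variables other than $\theta$ are linear in $tt^T$, $x\,tt^T$ and $x^2$. We therefore need to describe the convex cone
\begin{equation}\label{eq:K}
\mathcal K=\operatorname{cone}\{(tt^T,\;x\,tt^T,\;x^2):x\in[0,1],\ t\in\mathcal T\}\subset\mathbb S^2\times\mathbb S^2\times\mathbb R .
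\end{equation}

We relax $\mathcal K$ twice, once with moments of $\sqrt x$ and once with moments of $\sqrt{1-x}$, and link the two relaxations. Let $\mathcal M$ be the set of sequences $(M_0,\dots,M_4)$ in $\mathbb S^2$ such that the linear matrix inequalities (LMIs)
\begin{equation}\label{eq:hankel}
\begin{pmatrix}M_0&M_1&M_2\\M_1&M_2&M_3\\M_2&M_3&M_4\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}M_1-M_2&M_2-M_3\\M_2-M_3&M_3-M_4\end{pmatrix}\succeq0
\end{equation}
hold, and also hold when each $M_r$ is replaced by the scalar $\ip J{M_r}$. These are four LMIs, of orders $6,4,3$ and $2$. Let $\mathcal R$ be the set of triples $(T,U,y)$ for which there are $M^l,M^u\in\mathcal M$ with
\begin{equation}\label{eq:link}
\begin{gathered}
T=M^l_0=M^u_0,\qquad U=M^l_2=M^u_0-M^u_2,\\
y=\ip{\bm G}{M^l_4}=\ip{\bm G}{M^u_0-2M^u_2+M^u_4}.
\end{gathered}
\end{equation}

Write each side $e$ of $\mathcal B$ as $\{\bm a^e+x\bm d^e:0\leqslant x\leqslant1\}$, and note that $\bm d^e_i\bm d^e_j=0$. Model~\ref{model:exact} combines one copy of $\mathcal R$ per side in the standard disjunctive way \cite{Balas}. It has two versions, which differ in the sides and the variables that they use.

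\begin{model}[ht]
\caption{Exact branch formulations (QC-V and QC-W).}\label{model:exact}
\begin{subequations}
\begin{align}
&(T_e,U_e,y_e)\in\mathcal R\quad\forall e,\qquad \textstyle\sum_e\ip{\bm G}{T_e}=1\label{eq:m0}\\
&\cs+\bm i\,\sn=\textstyle\sum_e\ip{\bm E}{T_e}\\
&W=\textstyle\sum_e\ip{\bm E}{\bm a^e_i\bm a^e_jT_e+(\bm a^e_i\bm d^e_j+\bm a^e_j\bm d^e_i)U_e}\\
&v_n=\textstyle\sum_e\ip{\bm G}{\bm a^e_nT_e+\bm d^e_nU_e}\quad\forall n\in\{i,j\}\\
&w_n=\textstyle\sum_e\big(\ip{\bm G}{(\bm a^e_n)^2T_e+2\bm a^e_n\bm d^e_nU_e}+(\bm d^e_n)^2y_e\big)\quad\forall n\in\{i,j\}\label{eq:mw}
\end{align}
\end{subequations}
\textbf{QC-V:} use the two sides on which $v_j$ is constant, and omit the equation for $w_j$.\\
\textbf{QC-W:} use all four sides, and omit the equations for $v_i$ and $v_j$.
\end{model}

\subsection{A Formulation for All Nine Variables}
The second formulation replaces each voltage by a non-symmetric matrix, which leaves a moment problem in the angle alone. Fix an integer $k\geqslant3$, and put
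\[
\bm\varepsilon_n=4^{-k-1}\bm\Delta_n^2,\qquad \bm\eta=4^{-k-1}\bm\delta .
\]
A \emph{cell} of bus $n$ is a pair $(c,\rho)$ with $\rho\in\{0\}\cup\{2^{-r}\bm\Delta_n:r=1,\dots,k\}$ and $c\in\{\bm v^l_n+\rho,\ \bm v^u_n-\rho\}$. There are $2k+1$ cells, and each satisfies $[c-\rho,c+\rho]\subseteq[\bm v^l_n,\bm v^u_n]$. Let $N$ be the shift $N(\xi_1,\dots,\xi_k)=(\xi_2,\dots,\xi_k,0)$. The matrix of a cell is
\[
X=cI+\tfrac7{10}\rho N .
\]
Let $\sigma$ range over the pairs formed by a cell of bus $i$ and a cell of bus $j$. If their matrices are $X$ and $X'$, put $X_0=I$, $X_i=X\otimes I$ and $X_j=I\otimes X'$. Define a linear map $\Phi_\sigma$ from the polynomials of degree at most two in indeterminates $x_i,x_j$ to $\mathbb S^{k^2}$ by
\begin{equation}\label{eq:Phi}
\Phi_\sigma(x_ax_b)=\tfrac12(X_a^TX_b+X_b^TX_a),\qquad a,b\in\{0,i,j\},\quad x_0=1 .
\end{equation}

For the angle, let $\bm\tau=\tan(\bm\delta/2)$ and $\bm\kappa=\tan(\bm\delta/4)$. The function $\theta(s)=\bm\phi+2\arctan(\bm\tau s)$ maps $[-1,1]$ onto $[\bm\theta^l,\bm\theta^u]$. Define the polynomials
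\begin{gather*}
\omega(s)=1+\bm\tau^2s^2,\qquad \zeta(s)=e^{\bm i\bm\phi}(1+\bm i\bm\tau s)^2=\omega(s)e^{\bm i\theta(s)},\\
\vartheta(s)=\bm\phi+4\sum_{r=0}^{k-1}\frac{(-1)^r\bm\kappa^{2r+1}}{2r+1}\cos\big((2r+1)\arccos s\big).
\end{gather*}
The last one has degree $2k-1$. Let $\mathcal V$ be the space of real polynomials of degree at most two in $(x_i,x_j)$ and at most $2k+1$ in $s$. Matrix variables $M^\sigma_0,\dots,M^\sigma_{2k+1}\in\mathbb S^{k^2}$ determine a linear functional $L$ on $\mathcal V$ by
\[
L\big(q(x_i,x_j)\,s^r\big)=\sum_\sigma\ip{\Phi_\sigma(q)}{M^\sigma_r}.
\]
On complex polynomials, $L$ acts on the real and imaginary parts separately. Model~\ref{model:all} gives the formulation. It has $2(2k+1)^2$ LMIs of order $k^2(k+1)$, and its other constraints are linear.

\begin{model}[ht]
\caption{Formulation for all branch variables (QC-$k$).}\label{model:all}
\begin{subequations}
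\begin{align}
&\big[M^\sigma_{r+r'}\pm M^\sigma_{r+r'+1}\big]_{r,r'=0}^k\succeq0\quad\forall\sigma\label{eq:a0}\\
&L(\omega)=1,\qquad \cs+\bm i\,\sn=L(\zeta),\qquad W=L(x_ix_j\zeta)\label{eq:a1}\\
&v_n=L(x_n\omega),\qquad 0\leqslant L(x_n^2\omega)-w_n\leqslant\bm\varepsilon_n\quad\forall n\in\{i,j\}\label{eq:a2}\\
&|L(\vartheta\omega)-\theta|\leqslant\bm\eta\label{eq:a3}
\end{align}
\end{subequations}
\end{model}

\subsection{Theoretical Properties of the Formulations}
\begin{thm}\label{thm:V}
The formulation QC-V, which has sixteen LMIs of order at most six, projects exactly onto the hull of $(v_i,v_j,w_i,\cs,\sn,W)$. In particular, it describes the convex hull of
\[
\big\{(v_i,v_j,\cos\theta,\sin\theta,p_{ij},q_{ij}):\text{Eq.~\eqref{eq:pq} holds},\ (v_i,v_j)\in\mathcal B,\ \bm\theta^l\leqslant\theta\leqslant\bm\theta^u\big\}.
\]
\end{thm}
\begin{proof}See Sec.~\ref{sec:exact}.\end{proof}

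\begin{thm}\label{thm:W}
The formulation QC-W projects exactly onto the hull of $(w_i,w_j,\cs,\sn,W)$.
\end{thm}
\begin{proof}See Sec.~\ref{sec:exact}.\end{proof}

\begin{thm}\label{thm:all}
Let $\mathcal H_k$ be the projection of QC-$k$ onto the nine branch variables.
\begin{enumerate}
\item[(a)] $\mathcal H\subseteq\mathcal H_k$.
\item[(b)] For every point of $\mathcal H_k$ there is a point of $\mathcal H$ that has the same $v_i,v_j,\cs,\sn,w^R,w^I$, and that differs from it by at most $4^{-k-1}\bm\Delta_n^2$ in each $w_n$ and by at most $4^{-k-1}(\bm\theta^u-\bm\theta^l)$ in $\theta$.
\item[(c)] No finite system of LMIs projects exactly onto $\mathcal H$.
\end{enumerate}
Thus an error $\varepsilon$ is attained by LMIs of total order $O(\log^5(1/\varepsilon))$.
\end{thm}
\begin{proof}See Sec.~\ref{sec:all}.\end{proof}

Each formulation is valid for $\mathcal X$, so it can be added to QC-TLM on any set of branches of any network. The arc lies in its bounding box, so QC-V and QC-$k$ imply every inequality that is valid for the hulls in \cite[Theorems 1 and 2]{Sundar}.

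The next example shows that the gain is strict, even over the intersection of the four kinds of relaxation listed in Sec.~\ref{sec:intro}. Let $v_i\in[1-\bm h,1+\bm h]$ with $0<\bm h<1$, let $\bm v^u_j=1$, and let $\theta\in[-\bm\delta,\bm\delta]$. Define $\theta_0\in(0,\bm\delta)$ by $\sin\theta_0=\frac12\sin\bm\delta$, and consider the point
\[
v_i=v_j=w_j=1,\quad w_i=1+\tfrac14\bm h^2,\quad \theta=\sn=0,\quad \cs=\cos\theta_0,\quad W=\cos\theta_0+\bm i\bm h\sin\theta_0 .
\]
It has three partial representations, all with $v_j=1$.
\begin{itemize}
\item Apart from $w_i$, it is the midpoint of the two points of $\mathcal X$ with $(v_i,\theta)=(1\pm\bm h,\pm\theta_0)$. It therefore satisfies every valid convex constraint that does not involve $w_i$, including the linked and the polygonal envelopes.
\item Apart from $\theta$, it is the midpoint of the lifts of $(v_i,\cs,\sn)=(1\pm\bm h/2,\cos\theta_0,\pm\sin\bm\delta)$. It therefore lies in the joint hull of the squares and trilinear terms over the box.
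\item Since $|W|\leqslant1$ and $w^R\geqslant\cos\bm\delta$, some random angle in $[-\bm\delta,\bm\delta]$ has $\mathbb E\,e^{\bm i\theta}=W$. Choosing $v_i=1\pm\bm h/2$ independently, with equal probabilities, shows that the point lies in the hull of $(v_i,v_j,w_i,w_j,W)$.
\end{itemize}
However, applying the Cauchy--Schwarz inequality to the covariance of $v_i$ and $\sin\theta$ shows that every point of $\mathcal H$ with $v_j=\bm v^u_j=1$ satisfies
\[
(w^I-v_i\,\sn)^2\leqslant(w_i-v_i^2)(1-\cs^2).
\]
At our point the left side is four times the right side, so QC-V excludes it. So does every QC-$k$, because $\bm\varepsilon_i\leqslant\bm h^2/64$.

\medskip
Both proofs use the matrix Markov--Luk\'acs theorem \cite{Dette}. It states that a real symmetric matrix polynomial $P(z)=\sum_rP_rz^r$ that is positive semidefinite on $[a,b]$ can be written as
\begin{align*}
P&=Q_0^TQ_0+(z-a)(b-z)Q_1^TQ_1&&\text{if }\deg P\leqslant2m,\\
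P&=(z-a)Q_0^TQ_0+(b-z)Q_1^TQ_1&&\text{if }\deg P\leqslant2m+1 .
\end{align*}
Here $Q_0,Q_1$ are real, possibly rectangular, matrix polynomials of degree at most $m$, and $\deg Q_1\leqslant m-1$ in the first line. Expanding the products gives
\begin{equation}\label{eq:pair}
\textstyle\sum_r\ip{P_r}{M_r}\geqslant0
\end{equation}
in two situations: when $\deg P\leqslant4$, $P\succeq0$ on $[0,1]$ and $(M_r)$ satisfies Eq.~\eqref{eq:hankel}; and when $\deg P\leqslant2k+1$, $P\succeq0$ on $[-1,1]$ and $(M_r)$ satisfies Eq.~\eqref{eq:a0}.

\subsection{Proof of Theorem \ref{thm:V} and Theorem \ref{thm:W}}\label{sec:exact}
The main step is to show that $\mathcal R=\mathcal K$. We study the valid inequalities of $\mathcal K$ through their zeros, as is common in work on quadratic hulls (see \cite{Zhang} for a recent instance). The use of roots of the variables in sum-of-squares certificates also has precedents (see \cite{BKT} and its references).

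For a generator in Eq.~\eqref{eq:K}, take $M^l_r=x^{r/2}tt^T$ and $M^u_r=(1-x)^{r/2}tt^T$. These sequences satisfy Eq.~\eqref{eq:link}, and they lie in $\mathcal M$ because $tt^T\succeq0$ and $\ip J{tt^T}\geqslant0$. As $\mathcal R$ is a convex cone, $\mathcal K\subseteq\mathcal R$.

For the converse, identify the linear functional $\Lambda_F(T,U,y)=\ip{F_0}T+\ip{F_1}U+\alpha y$ with the matrix polynomial
\begin{equation}\label{eq:F}
F(x)=F_0+xF_1+\alpha x^2\bm G,\qquad F_0,F_1\in\mathbb S^2,\quad\alpha\in\mathbb R .
\end{equation}
Its value at the generator indexed by $(x,t)$ is $t^TF(x)t$. Hence $\Lambda_F\geqslant0$ on $\mathcal K$ if and only if $F(x)$ is copositive for all $x\in[0,1]$. We call such an $F$ \emph{valid}, and we write
\[
Z(F)=\{(x,t)\in[0,1]\times\mathcal T:t^TF(x)t=0\}.
\]
We call an $F$ of the form \eqref{eq:F} \emph{certified} if one of $F(z^2)$ and $F(1-z^2)$ equals $P(z)+\nu(z)J$, where $P$ and $\nu$ are polynomials of degree at most four with $P\succeq0$ and $\nu\geqslant0$ on $[0,1]$. In that case Eq.~\eqref{eq:link} gives
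\[
\Lambda_F(T,U,y)=\textstyle\sum_r\ip{P_r}{M_r}+\sum_r\nu_r\ip J{M_r},
\]
with $M=M^l$ or $M=M^u$ respectively. Both sums are nonnegative by Eq.~\eqref{eq:pair}. So $\Lambda_F\geqslant0$ on $\mathcal R$ for every certified $F$. The following lemma supplies enough certified inequalities.

\begin{lem}\label{lem:zeros}
For every valid $F\neq0$ there is a certified $\widetilde F\neq0$ with $Z(F)\subseteq Z(\widetilde F)$.
\end{lem}

The cone $\mathcal K$ is closed, because its generators form a compact subset of the hyperplane $\ip{\bm G}T=1$. It has an interior point $\pi_0$, because only $F=0$ vanishes on all generators. Suppose that $\pi_1\in\mathcal R\setminus\mathcal K$. The open segment from $\pi_0$ to $\pi_1$ contains a boundary point $\pi$ of $\mathcal K$, and some valid $F\neq0$ has $\Lambda_F(\pi)=0$. Then $\pi$ is a nonnegative combination of generators indexed by $Z(F)$, so the polynomial $\widetilde F$ of Lemma~\ref{lem:zeros} has $\Lambda_{\widetilde F}(\pi)=0$. But $\Lambda_{\widetilde F}$ is nonzero and is nonnegative on $\mathcal R\supseteq\mathcal K$. Thus $\Lambda_{\widetilde F}(\pi_0)>0$ and $\Lambda_{\widetilde F}(\pi_1)\geqslant0$, which forces $\Lambda_{\widetilde F}(\pi)>0$. This contradiction proves $\mathcal R=\mathcal K$.

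By Eqs.~\eqref{eq:arc} and \eqref{eq:K}, the system \eqref{eq:m0}--\eqref{eq:mw} now describes, in the eight variables other than $\theta$, the convex hull of those points of $\mathcal X$ whose voltages lie on the chosen sides. It remains to check that these points generate the stated hulls.

For fixed $v_i$ and $\theta$, the vector $(v_i,v_j,v_i^2,e^{\bm i\theta},v_iv_je^{\bm i\theta})$ is affine in $v_j$. It is therefore a convex combination of its values at $v_j=\bm v^l_j$ and $v_j=\bm v^u_j$. This proves the first statement of Theorem~\ref{thm:V}. The second follows because linear maps commute with convex hulls.

For fixed $\theta$ and $v\in\mathcal B$, the vector $(w_i,w_j,\cs,\sn,W)$ associated with the voltages $\lambda v$ is affine in $\lambda^2$. The set of $\lambda>0$ with $\lambda v\in\mathcal B$ is a compact interval containing $1$, and its ends give points on the sides of $\mathcal B$. This proves Theorem~\ref{thm:W}.\qed

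\subsubsection{Proof of Lemma \ref{lem:zeros}}
If $F$ is certified, take $\widetilde F=F$. Assume from now on that it is not. Recall that a copositive matrix of order two has a nonnegative diagonal, and is positive semidefinite if its off-diagonal entry is negative. In all cases it is a positive semidefinite matrix plus a nonnegative multiple of $J$.

\medskip
\noindent\emph{Step 1: normalization.} If $\alpha\leqslant0$, the identity
\[
F(x)=(1-x)F(0)+xF(1)-\alpha x(1-x)\bm G
\]
certifies $F$. So $\alpha>0$, and we scale $F$ to have $\alpha=1$.

Suppose that $F(x_0)=0$ for some $x_0\in[0,1]$. Then $F(x)=(x-x_0)F'(x_0)+(x-x_0)^2\bm G$. Letting $x\to x_0$ shows that $F'(x_0)$ is copositive if $x_0<1$, and that $-F'(x_0)$ is copositive if $x_0>0$. The first term is thus zero, or is $x$ or $1-x$ times a copositive matrix, and $F$ is again certified. Hence $F(x)\neq0$ on $[0,1]$.

Write
\[
F=\begin{pmatrix}A&B\\B&C\end{pmatrix},\qquad D=AC-B^2 .
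\]
The quadratics $A$ and $C$ are monic and nonnegative on $[0,1]$, so each has at most one zero there. The quartic $D$ has leading coefficient $1-\bm\gamma^2>0$. It is negative somewhere on $[0,1]$, since otherwise $F\succeq0$ on $[0,1]$ and $F$ would be certified.

\medskip
\noindent\emph{Step 2: there is at most one contact point.} Call $x$ a \emph{contact point} if $(x,t)\in Z(F)$ for some $t$ with $t_1t_2>0$. Such a $t$ minimizes the form of $F(x)$ over the open quadrant, so $F(x)t=0$. Since $F(x)\neq0$, the point $x$ determines $t$, and
\[
A(x)>0,\qquad C(x)>0,\qquad B(x)<0,\qquad D(x)=0 .
\]
As $B$ stays negative near $x$, we have $D\geqslant0$ on a neighborhood of $x$ in $[0,1]$. In particular, a contact point in $(0,1)$ is a multiple root of $D$.

Suppose that $x_1<x_2$ are contact points. For $r=1,2$, let $f_r$ be $x$, $(x-x_r)^2$ or $1-x$ according as $x_r=0$, $0<x_r<1$ or $x_r=1$. Then $D=f_1f_2h$ for a polynomial $h$, and continuity gives $h(x_1)\geqslant0$ and $h(x_2)\geqslant0$. The sign of the leading coefficient of $D$ leaves four cases:
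\begin{itemize}
\item if $0<x_1<x_2<1$, then $h$ is a positive constant;
\item if $0=x_1<x_2<1$, then $h$ is affine and increasing, with $h(0)\geqslant0$;
\item if $0<x_1<x_2=1$, then $h$ is affine and decreasing, with $h(1)\geqslant0$;
\item if $x_1=0$ and $x_2=1$, then $h$ is concave and is nonnegative at $0$ and $1$.
\end{itemize}
In each case $D\geqslant0$ on $[0,1]$, contrary to Step 1. So there is at most one contact point.

If no contact point lies in $(0,1)$, one of $xJ$ and $(1-x)J$ serves as $\widetilde F$. We may therefore assume that there is a contact point $x_*\in(0,1)$, with vector $t^*$. The other elements of $Z(F)$ are the pairs $(x,(1,0))$ with $A(x)=0$ and the pairs $(x,(0,1))$ with $C(x)=0$.

\medskip
\noindent\emph{Step 3: the other zeros lie on one side of $x_*$.} Write $D=(x-x_*)^2h$, where $h$ is now a strictly convex quadratic with $h(x_*)\geqslant0$. At a zero of $AC$ we have $x\neq x_*$ and $D=-B^2\leqslant0$, so $h\leqslant0$. Zeros on both sides of $x_*$ would thus give $h(x_*)<0$. The substitution $x\mapsto1-x$ preserves the classes of valid and of certified polynomials. We may therefore assume that all zeros of $AC$ in $[0,1]$ lie in $[0,x_*)$.

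If none of them lies in $(0,x_*)$, take $\widetilde F=x\,uu^T$, with $u\neq0$ orthogonal to $t^*$. Otherwise $A$ or $C$ has an interior zero, which must be a double root. Exchanging $t_1$ and $t_2$ if necessary, which preserves $\bm G$ and $J$, we have
\[
A=(x-a)^2,\qquad 0<a<x_* .
\]

\noindent\emph{Step 4: the certificate.} We choose a monic quadratic $\widetilde C$ and a function $\psi$, as follows.
\begin{itemize}
\item If $C(0)\neq0$, let $\psi(x)=x-x_*+\sqrt{C(x_*)}$ and $\widetilde C=\psi^2$. Should $C$ have a zero $c\in(0,x_*)$, then $C=(x-c)^2$ and $\psi=x-c$, so that $\widetilde C=C$.
\item If $C(0)=0$, then $C=x^2+\beta x$ with $\beta\geqslant0$. Let $\widetilde C=C$ and
\[
\psi(x)=\frac{\sqrt{x_*}\,x+\beta\sqrt x}{\sqrt{x_*+\beta}},\qquad\text{so that}\qquad
\widetilde C-\psi^2=\frac{\beta x(\sqrt x-\sqrt{x_*})^2}{x_*+\beta}.
\]
\end{itemize}
In both cases $\widetilde C\geqslant\psi^2$ on $[0,1]$, and $\widetilde C$ vanishes at any zero of $C$ in $[0,1]$. Also $\psi(x_*)=\sqrt{C(x_*)}$ and $\widetilde C(x_*)=C(x_*)$.

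The function $\chi(x)=\bm\gamma x^2+(x-a)\psi(x)$ is convex on $[0,1]$. In the first case it is a quadratic with leading coefficient $1+\bm\gamma$. In the second it is a nonnegative combination of the convex functions $x^2$, $x^2-ax$ and $x^{3/2}-a\sqrt x$. Let $\ell$ be the tangent line of $\chi$ at $x_*$, and set
\[
\widetilde F=\begin{pmatrix}(x-a)^2&\bm\gamma x^2-\ell\\ \bm\gamma x^2-\ell&\widetilde C\end{pmatrix}
=\begin{pmatrix}(x-a)^2&-(x-a)\psi\\-(x-a)\psi&\widetilde C\end{pmatrix}+(\chi-\ell)J .
\]
The first expression has the form \eqref{eq:F} with $\alpha=1$. In the second, the matrix is positive semidefinite on $[0,1]$, the factor $\chi-\ell$ is nonnegative there, and both are polynomials of degree at most four in $z=\sqrt x$. So $\widetilde F$ is certified.

Finally, $\widetilde F(x_*)=F(x_*)$, because $B(x_*)=-\sqrt{A(x_*)C(x_*)}=-(x_*-a)\psi(x_*)$. The diagonal entries of $\widetilde F$ vanish at the zeros of $A$ and of $C$ in $[0,1]$, respectively. Hence $Z(F)\subseteq Z(\widetilde F)$.\qed

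\subsection{Proof of Theorem \ref{thm:all}}\label{sec:all}
Formulations of logarithmic size go back to the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski \cite{BTN}. Our construction uses two ideas from operator theory. Placing the transposes on the left in Eq.~\eqref{eq:Phi} is Agler's hereditary calculus \cite{Agler}. That a truncated shift has exponentially accurate approximate eigenvectors is a basic fact about pseudospectra \cite{Reichel}. These ideas give the two properties that we need.

\begin{lem}\label{lem:pos}
If $q$ has degree at most two and $q\geqslant0$ on $\mathcal B$, then $\Phi_\sigma(q)\succeq0$ for every $\sigma$.
\end{lem}

\begin{lem}\label{lem:vec}
For every $v\in[\bm v^l_n,\bm v^u_n]$ there are vectors $\xi\in\mathbb R^k$, one for each cell of bus $n$, such that, summing over the cells,
\[
\textstyle\sum\|\xi\|^2=1,\qquad\sum\xi^TX\xi=v,\qquad0\leqslant\sum\|X\xi\|^2-v^2\leqslant\bm\varepsilon_n .
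\]
\end{lem}

We first bound the error in $\vartheta$. Since $\bm\tau=2\bm\kappa/(1-\bm\kappa^2)$, the addition formula gives
\[
\arctan(\bm\tau\cos u)=\arctan(\bm\kappa e^{\bm iu})+\arctan(\bm\kappa e^{-\bm iu})
=2\sum_{r\geqslant0}\frac{(-1)^r\bm\kappa^{2r+1}}{2r+1}\cos\big((2r+1)u\big).
\]
We have $\bm\kappa\leqslant\tan(\pi/8)<1/2$, $\bm\tau\leqslant2\bm\delta/\pi$ and $k\geqslant3$. Therefore, on $[-1,1]$,
\begin{equation}\label{eq:cheb}
|\theta(s)-\vartheta(s)|\leqslant\frac{4\bm\kappa^{2k+1}}{(2k+1)(1-\bm\kappa^2)}=\frac{2\bm\tau\bm\kappa^{2k}}{2k+1}\leqslant\frac{4\bm\delta}{7\pi}\,4^{-k}\leqslant\bm\eta .
\end{equation}

\emph{Part (a).} Take a point of $\mathcal X$ with angle $\theta(s_0)$. Let $\xi$ and $\xi'$ be the vectors that Lemma~\ref{lem:vec} assigns to the two cells of $\sigma$, for the values $v_i$ and $v_j$. Set
\[
M^\sigma_r=\frac{s_0^r}{\omega(s_0)}\,(\xi\otimes\xi')(\xi\otimes\xi')^T .
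\]
Constraint \eqref{eq:a0} holds because $1\pm s_0\geqslant0$. For a quadratic $q$ and a polynomial $f(s)$ of degree at most $2k+1$,
\[
L(qf)=\frac{f(s_0)}{\omega(s_0)}\sum_\sigma(\xi\otimes\xi')^T\Phi_\sigma(q)(\xi\otimes\xi').
\]
When $q$ is a monomial, the sum factors over the two buses. It equals $1$ for $q=1$ and $v_n$ for $q=x_n$. For $q=x_ix_j$ it equals $(\sum\xi^TX\xi)(\sum\xi'^TX'\xi')=v_iv_j$. For $q=x_n^2$ it lies in $[v_n^2,v_n^2+\bm\varepsilon_n]$. This gives Eqs.~\eqref{eq:a1} and \eqref{eq:a2}, and Eq.~\eqref{eq:a3} follows from Eq.~\eqref{eq:cheb}. So the convex set $\mathcal H_k$ contains $\mathcal X$, and hence $\mathcal H$.

\emph{Part (b).} Take a feasible solution of QC-$k$, and let $f\in\mathcal V$ be nonnegative on $\mathcal B\times[-1,1]$. By Lemma~\ref{lem:pos}, each matrix polynomial $s\mapsto\Phi_\sigma(f(\cdot,\cdot,s))$ is positive semidefinite on $[-1,1]$. Its degree is at most $2k+1$, so Eq.~\eqref{eq:pair} gives $L(f)\geqslant0$.

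The evaluations at points of $\mathcal B\times[-1,1]$ form a compact set of functionals on $\mathcal V$, all equal to one at the constant $1$. They therefore generate a closed convex cone, and by separation $L$ belongs to this cone. That is,
\[
L(f)=\textstyle\sum_m\lambda_mf(v_i^m,v_j^m,s_m)\qquad\forall f\in\mathcal V,
\]
for finitely many points of $\mathcal B\times[-1,1]$ and multipliers $\lambda_m\geqslant0$. The weights $\lambda_m\omega(s_m)$ sum to $L(\omega)=1$. Use them to average the points of $\mathcal X$ given by $(v_i^m,v_j^m,\theta(s_m))$. The resulting point of $\mathcal H$ has coordinates $L(x_n\omega)$, $L(x_n^2\omega)$, $L(\zeta)$ and $L(x_ix_j\zeta)$ in place of $v_n$, $w_n$, $\cs+\bm i\,\sn$ and $W$. By Eq.~\eqref{eq:cheb}, its angle is within $\bm\eta$ of $L(\vartheta\omega)$. The claim now follows from Eqs.~\eqref{eq:a1}--\eqref{eq:a3}, since $2\bm\eta=4^{-k-1}(\bm\theta^u-\bm\theta^l)$.

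\emph{Part (c).} A projection of a set defined by LMIs is semialgebraic. Points of the unit circle are extreme in the disk, so a point of $\mathcal H$ with $\cs^2+\sn^2=1$ is an average of points of $\mathcal X$ that all have the same angle. The projection of this part of $\mathcal H$ onto $(\theta,\sn)$ is thus the graph of the sine on $[\bm\theta^l,\bm\theta^u]$. The sine is transcendental, so this graph is not semialgebraic, and neither is $\mathcal H$.\qed

\subsubsection{Proof of Lemma \ref{lem:pos}}
Let $\sigma$ consist of the cells $(c,\rho)$ and $(c',\rho')$. The quadratic $\hat q(u)=q(c+\rho u_1,c'+\rho'u_2)$ is nonnegative on the unit disk. By the S-lemma \cite{Polik}, there are affine functions $\ell_r$ and a number $\mu\geqslant0$ with
\[
\hat q=\textstyle\sum_r\ell_r^2+\mu(1-u_1^2-u_2^2).
\]
Define $\hat\Phi$ as in Eq.~\eqref{eq:Phi}, with the matrices $N_1=\frac7{10}N\otimes I$ and $N_2=\frac7{10}I\otimes N$ for the indeterminates $u_1$ and $u_2$. Then $\Phi_\sigma(q)=\hat\Phi(\hat q)$, since both sides are linear in $q$ and agree on the squares of affine functions. As $N^TN\preceq I$,
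\[
\Phi_\sigma(q)=\sum_r\ell_r(N_1,N_2)^T\ell_r(N_1,N_2)+\mu\big(I-N_1^TN_1-N_2^TN_2\big)\succeq\mu\big(1-\tfrac{98}{100}\big)I\succeq0 .
\]
This proves the lemma.\qed

\subsubsection{Proof of Lemma \ref{lem:vec}}
For $|z|\leqslant1/2$, let $\xi$ be the unit vector in the direction $(1,z,\dots,z^{k-1})$. Then $\xi_k^2\leqslant z^{2k-2}$, and
\[
\xi^TN\xi=z(1-\xi_k^2),\qquad\|N\xi\|^2=z^2(1-\xi_k^2).
\]
For a cell $(c,\rho)$, using $\rho\leqslant\bm\Delta_n/2$, we obtain
\[
0\leqslant\|X\xi\|^2-(\xi^TX\xi)^2=\tfrac{49}{100}\rho^2z^2\xi_k^2(1-\xi_k^2)\leqslant\rho^24^{-k}\leqslant\bm\varepsilon_n .
\]
At $z=\pm1/2$ we have $\xi_k^2=(1+4+\dots+4^{k-1})^{-1}\leqslant1/21$. By continuity, $\xi^TN\xi$ takes every value in $[-\frac{10}{21},\frac{10}{21}]$, and $\xi^TX\xi$ takes every value in $[c-\rho/3,c+\rho/3]$. If $v$ lies in such an interval, assign the corresponding $\xi$ to that cell and zero to all other cells.

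Measured from the corresponding voltage bound, these intervals are $[2\rho/3,4\rho/3]$ for $\rho=2^{-r}\bm\Delta_n$, and consecutive ones share an end point. They therefore cover every $v$ at distance at least $2^{-k}\bm\Delta_n$ from both bounds.

Any other $v$ equals $(1-\lambda)c+\lambda c'$ with $0\leqslant\lambda\leqslant1$, where $c$ is a bound and $c'$ is the center of the cell at distance $2^{-k}\bm\Delta_n$ from it. Assign $\sqrt{1-\lambda}\,e_1$ and $\sqrt\lambda\,e_1$ to these two cells, where $e_1=(1,0,\dots,0)$, and zero to the rest. Since $Ne_1=0$, the first two conditions hold, and
\[
\textstyle\sum\|X\xi\|^2-v^2=\lambda(1-\lambda)4^{-k}\bm\Delta_n^2\in[0,\bm\varepsilon_n].
\]
This proves the lemma.\qed

\section{Conclusion}
The hull theorem of Sundar et al.\ covers the trilinear terms of a branch flow over a box. We have described the exact hull of the complete active and reactive flows over the circular arc by a semidefinite system of fixed size, and we have approximated the hull of all nine branch variables by a system of polylogarithmic size.

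These results are theoretical, and we have not measured their effect on optimality gaps or on bound tightening. Model~\ref{model:exact} is small enough for such a study, whereas the advantage of Model~\ref{model:all} over polygonal envelopes is asymptotic. As in \cite{Sundar}, thermal limits are imposed separately and are not part of the set that is convexified. It remains open whether the hull of the eight variables other than $\theta$ has an exact semidefinite description.

\end{document}
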